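\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\Rmax}{\mathbb{R}_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\mw}{\mathrm{mw}}

\title{A truly subcubic algorithm for the CSR expansion of max-plus matrices using matrix multiplication}
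\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In max-plus algebra, the powers of a square matrix record the maximum weights of paths with prescribed lengths. A CSR expansion writes all sufficiently high powers of an $n$-by-$n$ matrix as a sum of at most $n$ periodic terms, each with its own growth rate. Nishida computed such an expansion, valid from the exponent $2n^{2}$, in $O(n(m+n\log n))$ time, where $m$ is the number of finite entries. This is cubic for dense matrices. We give a deterministic algorithm that needs only $O(\log n)$ max-plus matrix products with witnesses and $O(n^{2}\log^{2}n)$ further operations. Combined with a recent multiplication algorithm, it takes $O(n^{2.993})$ time for arbitrary real entries, at unit cost per real operation. The expansion is valid from the exponent $(n-1)^{2}+1$, which is the best possible bound in terms of $n$. Conversely, one expansion of order $3n$ yields a product of order $n$. For sparse matrices, we reach the same threshold within Nishida's time bound.
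\end{abstract}

{\it Keywords}: max-plus algebra, CSR expansion, Nachtigall expansion, Wielandt bound, min-plus product, subcubic algorithm

{\it 2020MSC}: 15A80, 68Q25, 93C65

\section{Introduction}

The set $\Rmax=\mathbb{R}\cup\{\eps\}$, with $\eps=-\infty$, becomes a semiring under the operations
\begin{align*}
a\oplus b=\max(a,b),\qquad a\otimes b=a+b.
\end{align*}
It is called max-plus algebra, and it is used in scheduling, network optimization and the theory of discrete event systems~\cite{BCOQ,Butkovic}. A square matrix $A\in\Rmax^{n\times n}$ describes a weighted digraph, and the entries of its power $A^{\otimes t}$ are the maximum weights of paths with $t$ arcs.

These powers govern the system $\bm{x}(t)=A\otimes\bm{x}(t-1)$. For irreducible $A$, they are eventually periodic up to a linear drift~\cite{Cohen}, but the time at which this begins cannot be bounded in terms of $n$ alone. Nachtigall~\cite{Nachtigall} recovered a quadratic bound by allowing a sum of periodic sequences with different growth rates, and Moln\'arov\'a~\cite{Molnarova} computed this representation in $O(n^{5})$ time. Sergeev and Schneider~\cite{SS} put the terms in the factored form
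\begin{align}
A^{\otimes t}=\bigoplus_{s=1}^{r}\lambda_{s}^{\otimes t}\otimes C_{s}\otimes S_{s}^{\otimes t}\otimes R_{s},\qquad t\geq T, \label{eq:csr}
\end{align}
known as the CSR expansion. They obtained the threshold $T=3n^{2}$ and an $O(n^{4}\log n)$ algorithm. Merlet, Nowak and Sergeev~\cite{MNS} proved that an expansion exists with $T=(n-1)^{2}+1$, which cannot be lowered. The fastest earlier algorithm that we know is due to Nishida~\cite{Nishida}. It finds the growth rates among the roots of the characteristic polynomial and achieves $T=2n^{2}$ in $O(n(m+n\log n))$ time, where $m$ is the number of finite entries. For dense matrices, this is $O(n^{3})$.

Recently, Alman and Vassilevska Williams~\cite{AVW} showed that max-plus matrices can be multiplied in truly subcubic time, that is, in $O(n^{3-\delta})$ time for some $\delta>0$. Deterministic algorithms for real entries followed in~\cite{CIMY,BZ}. Substituting them into the known methods does not make the CSR expansion subcubic. The method of~\cite{SS} has up to $n$ successive rounds, each with its own products. The method of~\cite{Nishida} uses no products: it solves a parametric assignment problem and then runs the Dijkstra Algorithm on a sequence of different weighted graphs.

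In this paper, we reduce the whole expansion to $O(\log n)$ products. Let $M(n)$ be the time for one product of order $n$, in the unit-cost model of Section~\ref{sec:mult}. Our main result, Theorem~\ref{thm:main}, states that an expansion \eqref{eq:csr} with $T=(n-1)^{2}+1$ can be computed deterministically, for every $A\in\Rmax^{n\times n}$, in time
\begin{align*}
O\bigl(\min\{\,M(n)\log n+n^{2}\log^{2}n,\ \ n(m+n\log n)\,\}\bigr).
\end{align*}
With the multiplication algorithm of~\cite{BZ}, the first bound is $O(n^{2.993})$. To our knowledge, it is the first truly subcubic bound for the problem. The second bound is Nishida's, so for sparse matrices we improve only the threshold. We also prove that computing an expansion is at least as hard as computing a product. Our expansion has the same form as that of~\cite{Nishida}, with one term for each of a family of disjoint circuits, but its terms are in general different from those of~\cite{SS,Nishida}.

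Section 2 collects the notation and the results that we use. Section 3 states the problem precisely and reviews the earlier constructions. Section 4 contains the algorithm, its analysis and an example. Section 5 mentions the remaining questions.

\section{Preliminaries on max-plus algebra}

The $(i,j)$ entry of a matrix $A$ is written $[A]_{ij}$. Sums, scalar multiples and inequalities are taken entrywise, and $[A\otimes B]_{ij}=\max_{k}([A]_{ik}+[B]_{kj})$. We write $\cE$ for a matrix with all entries $\eps$, and $I_{n}=A^{\otimes 0}$ for the unit matrix.

\subsection{Max-plus matrices and graphs}

The digraph $\cG(A)$ of $A\in\Rmax^{n\times n}$ has the node set $N=\{1,\dots,n\}$ and an arc $(i,j)$ of weight $[A]_{ij}$ for each finite entry. Paths may repeat nodes and arcs. The length $\ell(\cP)$ of a path $\cP$ is its number of arcs, and $w(\cP)$ is its total weight. For $\lambda\in\mathbb{R}$, we put
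\begin{align*}
w_{\lambda}(\cP)=w(\cP)-\lambda\,\ell(\cP).
\end{align*}
An $i$-$j$ path of length $t$ is \emph{optimal} if its weight has the largest possible value $[A^{\otimes t}]_{ij}$.

A circuit is a closed path of positive length. It is elementary if it repeats no node except at its ends. Its mean weight is $\mw(\cC)=w(\cC)/\ell(\cC)$. Every circuit decomposes into elementary ones. Two paths or subgraphs \emph{meet} if they share a node, and otherwise they are \emph{disjoint}.

For $V\subset N$, we denote the principal submatrix on $V$ by $A(V)$ and its digraph by $\cG(V)$. Matrices indexed by $V$ are padded with $\eps$ when necessary. If no circuit has positive weight, the Kleene star $A^{*}=(I_{n}\oplus A)^{\otimes(n-1)}$ gives the maximum weights of paths of unrestricted length.

\subsection{Eigenvalues and the characteristic polynomial}\label{sec:char}

The largest mean weight of a circuit is denoted by $\lambda(A)$; it is the maximum eigenvalue of $A$. Elementary circuits attaining it, and their nodes, are called critical. If there is no circuit, we put $\lambda(A)=\eps$.

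The following notions are needed only for sparse matrices. A multi-circuit $\fC$ is a possibly empty set of disjoint elementary circuits, and its length and weight are obtained by summation. The characteristic polynomial of $A$ is the convex piecewise linear function
\begin{align*}
\chi_{A}(\lambda)=n\lambda+\max_{\fC}w_{\lambda}(\fC).
\end{align*}
A multi-circuit attaining the maximum is \emph{$\lambda$-maximal}. The finite roots $\rho_{1}>\dots>\rho_{p}$ of $\chi_{A}$ are the points where it is not differentiable. We put $\rho_{0}=+\infty$ and $\rho_{p+1}=-\infty$.

\begin{proposition}[\cite{GK}; see also {\cite[Section 2.2]{Nishida}}]\label{prop:GK}
In $O(n(m+n\log n))$ time, one can compute $\rho_{1},\dots,\rho_{p}$ and multi-circuits $\fC_{0}=\emptyset,\fC_{1},\dots,\fC_{p}$ such that $\fC_{k}$ is $\lambda$-maximal for every real $\lambda$ with $\rho_{k+1}\leq\lambda\leq\rho_{k}$.
\end{proposition}

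\subsection{Matrix multiplication}\label{sec:mult}

Arithmetic operations and comparisons of real numbers have unit cost. We fix a deterministic algorithm for the max-plus product of two real $n\times n$ matrices that only adds, subtracts and compares real numbers. Let $M(n)\geq n^{2}$ be a nondecreasing bound on its running time. The following result is stated in~\cite{BZ} for the min-plus product, which differs from ours only by signs.

\begin{theorem}[\cite{BZ}, Theorem 1.1]\label{thm:BZ}
One may take $M(n)=O(n^{2.99298})$.
\end{theorem}

We use two standard devices. First, entries $\eps$ are allowed. If all finite entries have absolute value at most $b$, we replace $\eps$ by $-4b-1$ and read every output below $-2b$ as $\eps$.

Second, a \emph{witness} for $[X\otimes Y]_{ij}$ is an index $k$ attaining the maximum. To find witnesses, we run the algorithm on the pairs $([X]_{ik},k)$ and $([Y]_{kj},0)$, ordered lexicographically. This simulates its run on $[X]_{ik}+k\eta$ and $[Y]_{kj}$ for all sufficiently small $\eta>0$, so the second component of each output is a witness. Even if these components have to be converted into indices by binary search, a product with witnesses takes $O(M(n)+n^{2}\log n)$ time.

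\section{CSR decomposition}

We use the form of the expansion in~\cite[Corollary 4.9]{Nishida}.

\begin{definition}\label{def:csr}
Let $\cC$ be an elementary circuit of $\cG(A)$ with length $\ell$ and mean weight $\lambda$. Let $S$ be the matrix indexed by the residues modulo $\ell$ with $[S]_{k,k+1}=0$ and all other entries $\eps$. A \emph{CSR term on $\cC$} is a sequence
\begin{align*}
W(t)=\lambda^{\otimes t}\otimes C\otimes S^{\otimes t}\otimes R,\qquad t\geq0,
\end{align*}
where $C\in\Rmax^{n\times\ell}$ and $R\in\Rmax^{\ell\times n}$. A \emph{CSR expansion with threshold $T$} is a family of CSR terms, on pairwise disjoint elementary circuits, whose sum is $A^{\otimes t}$ for every $t\geq T$.
\end{definition}

The empty sum is $\cE$. Since the circuits are disjoint, an expansion has at most $n$ terms and total size $O(n^{2})$. Each term satisfies
\begin{align}
[W(t)]_{ij}=t\lambda+\max_{k}\bigl([C]_{ik}+[R]_{k+t,j}\bigr),\qquad W(t+\ell)=\lambda^{\otimes\ell}\otimes W(t). \label{eq:entry}
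\end{align}

Expansions are not unique. The schemes in~\cite{SS,MNS,Nishida} choose a decreasing sequence of node sets, and extract each pair $C,R$ from a Kleene star associated with the corresponding submatrix. For the first step of this process, the following is known.

\begin{theorem}[\cite{MNS}, Theorem 4.1, and \cite{SS}, Proposition 3.2]\label{thm:MNS}
Suppose that $\lambda(A)\neq\eps$, and let $B$ be obtained from $A$ by replacing all critical rows and columns with $\eps$. There is a periodic sequence of matrices $\Phi(0),\Phi(1),\dots$ such that
\begin{align*}
A^{\otimes t}=\bigl(\lambda(A)^{\otimes t}\otimes\Phi(t)\bigr)\oplus B^{\otimes t},\qquad t\geq(n-1)^{2}+1.
\end{align*}
\end{theorem}

No threshold below $(n-1)^{2}+1$ works for all matrices of order $n\geq2$; compare~\cite[Remark 4.2]{MNS}. Indeed, Wielandt's example~\cite{Wielandt} is a $(0,\eps)$-matrix whose $t$th power has only finite entries exactly when $t\geq(n-1)^{2}+1$. In a sum of CSR terms, on the other hand, the positions of the finite entries are periodic from $t=0$.

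\section{Our algorithm}

To avoid treating up to $n$ submatrices one after another, we work with the powers of $A$ itself. The construction rests on three observations.

\begin{enumerate}
\item For $t\geq n^{2}$, only circuits that are locally best matter. They form subgraphs that we call peaks, and one circuit from each peak suffices (Section~\ref{sec:peaks}).
\item A family of disjoint circuits that includes one from each peak can be found with $O(\log n)$ products, without identifying the peaks (Section~\ref{sec:find}).
\item The terms for all circuits of length at most $n/2$ can be read from the single matrix $A^{\otimes\lfloor n^{2}/2\rfloor}$, and superfluous circuits do no harm. At most one circuit in the family is longer (Section~\ref{sec:terms}).
\end{enumerate}

This gives the threshold $n^{2}$. Section~\ref{sec:sparse} obtains the same threshold for sparse matrices, and Section~\ref{sec:main} lowers it to $(n-1)^{2}+1$.

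\subsection{Decomposition based on peaks}\label{sec:peaks}

We call a circuit \emph{short} if its length is at most $n$; it need not be elementary. Let $\mu(v)$ be the largest mean weight of a short circuit through the node $v$, or $\eps$ if there is none. For $\lambda\in\mathbb{R}$, put
\begin{align*}
V(\lambda)=\{v\in N\mid\mu(v)\leq\lambda\},
\end{align*}
and let $\cT(\lambda)$ be the subgraph formed by all short circuits of mean weight at least $\lambda$. Each connected component of $\cT(\lambda)$ is strongly connected and contains an arc.

\begin{definition}
A \emph{peak of level $\lambda$} is a component of $\cT(\lambda)$ whose nodes all belong to $V(\lambda)$. A family of elementary circuits is \emph{complete} if every peak contains one of its members.
\end{definition}

The graph $\cT(\lambda)$ is a variant of the cycle threshold graph of~\cite{MNS}. That graph is defined by elementary circuits and is NP-hard to compute~\cite[Proposition 3.2]{MNS}. Allowing all short circuits makes the notion accessible to matrix powers.

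\begin{lemma}\label{lem:peak}
Let $\lambda\in\mathbb{R}$.
\begin{enumerate}
\item[(1)] Every circuit in $\cG(V(\lambda))$ has mean weight at most $\lambda$.
\item[(2)] If a short circuit of mean weight at least $\lambda$ meets a peak of level $\lambda$, then it is contained in that peak.
\item[(3)] Every circuit contained in a peak of level $\lambda$ has mean weight $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Elementary circuits are short, so (1) holds for them, and hence for all circuits. The circuit in (2) is a connected subgraph of $\cT(\lambda)$, so it lies in one component.

For (3), let $\cC$ be a circuit in a peak $\cK$ of level $\lambda$. Each arc $(u,v)$ of $\cC$ lies on a circuit in $\cK$ with $w_{\lambda}\geq0$. The rest of that circuit is a $v$-$u$ path with $w_{\lambda}\geq-w_{\lambda}((u,v))$. Joining these paths in reverse order gives a closed path in $\cK$ with $w_{\lambda}\geq-w_{\lambda}(\cC)$. By (1), both $-w_{\lambda}(\cC)$ and $w_{\lambda}(\cC)$ are non-positive.
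\end{proof}

The next lemma is a form of the circuit deletion argument used in~\cite{HA,MNS,Nishida}.

\begin{lemma}\label{lem:delete}
Let $\cP$ be a path through a node $v$ that visits at most $q$ distinct nodes, and let $\ell\geq1$. If $\ell(\cP)\geq(\ell+1)q-1$, then we can delete from $\cP$ circuits whose total length is a positive multiple of $\ell$, leaving a path through $v$ with the same ends.
\end{lemma}

\begin{proof}
Split $\cP$ at a visit to $v$ into parts of lengths $a$ and $b$. These parts contain
\begin{align*}
\Bigl\lfloor\frac{a}{q}\Bigr\rfloor+\Bigl\lfloor\frac{b}{q}\Bigr\rfloor\geq\frac{a+b-2(q-1)}{q}>\ell-1
\end{align*}
non-overlapping segments of $q$ arcs. Each segment repeats a node, so it has a circuit as a subpath. Take $\ell$ of these circuits. Among the $\ell+1$ partial sums of their lengths, including the empty sum, two are congruent modulo $\ell$. Hence a nonempty subfamily has total length divisible by $\ell$. Deleting it preserves the ends of both parts.
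\end{proof}

We now exchange circuits along optimal paths, in the spirit of~\cite[Proposition 4.5]{Nishida}.

\begin{proposition}\label{prop:climb}
Let $t\geq n^{2}$ and $[A^{\otimes t}]_{ij}\neq\eps$. Then there is a peak $\cK$, of some level $\lambda$, and an optimal $i$-$j$ path of length $t$ that lies in $\cG(V(\lambda))$ and meets $\cK$.
\end{proposition}

\begin{proof}
Let $U$ be the set of all nodes on optimal $i$-$j$ paths of length $t$, and put $\lambda=\max_{v\in U}\mu(v)$. This is finite because a path of length $t\geq n$ contains an elementary circuit. We have $U\subset V(\lambda)$. Let $\cK$ be the component of $\cT(\lambda)$ containing a node of $U$ that attains the maximum. It suffices to show that $\cK$ is a peak. This is clear if $V(\lambda)=N$, so assume that $|V(\lambda)|\leq n-1$.

Let $\cC$ be a short circuit with $\mw(\cC)\geq\lambda$ that passes through a node $v\in U$. Take an optimal $i$-$j$ path $\cP$ of length $t$ through $v$. It visits at most $n-1$ distinct nodes, and
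\begin{align*}
(\ell(\cC)+1)(n-1)-1\leq n^{2}-2<t.
\end{align*}
By Lemma~\ref{lem:delete}, we can delete circuits of total length $c\,\ell(\cC)$ from $\cP$, for some integer $c\geq1$, and insert $c$ copies of $\cC$ at $v$. The deleted circuits have $w_{\lambda}\leq0$ by Lemma~\ref{lem:peak}(1), whereas $w_{\lambda}(\cC)\geq0$. The new path is therefore optimal, and all nodes of $\cC$ belong to $U$.

The graph $\cK$ is a connected union of short circuits of mean weight at least $\lambda$, and it has a node in $U$. Hence all its nodes belong to $U\subset V(\lambda)$.
\end{proof}

\subsection{Finding a complete family of circuits}\label{sec:find}

We compute $A^{\otimes k}$ for all powers of two $k\leq n$ by repeated squaring with witnesses. If $[A^{\otimes k}]_{uv}\neq\eps$, the witnesses recursively determine an optimal $u$-$v$ path $\cP_{k}(u,v)$ of length $k$. It can be listed in $O(k)$ time.

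Algorithm~\ref{alg:find} inspects these paths from a set $H$ of starting nodes, which becomes smaller as $k$ grows. We take from Karczmarz and Sankowski~\cite{KS} the idea of choosing each set $H$ to hit the paths that start in the previous one. Their analysis assumes the absence of negative circuits with few arcs. Here the circuits have arbitrary weights, and the point is that the same sets serve peaks of all levels at once.

\begin{algorithm}
\caption{Complete family of disjoint circuits}\label{alg:find}
\begin{algorithmic}[1]
\Require{$A\in\Rmax^{n\times n}$}
\Ensure{A complete family of pairwise disjoint elementary circuits}
\State{Set $H:=N$, and let $\cF$ be an empty list}
\For{$k=1,2,4,\dots$ with $k\leq n/2$}
\State{Let $\mathcal{X}$ be an empty list}
\For{$u\in H$ and $v\in N$ with $[A^{\otimes k}]_{uv}\neq\eps$}
\If{$\cP_{k}(u,v)$ repeats a node}
\State{Add to $\cF$ an elementary circuit contained in $\cP_{k}(u,v)$}
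\Else
\State{Add the node set of $\cP_{k}(u,v)$ to $\mathcal{X}$}
\EndIf
\EndFor
\State{Replace $H$ by a greedy hitting set of $\mathcal{X}$}
\EndFor
\For{$u\in H$ with $\mu(u)\neq\eps$}
\State{Find a short circuit through $u$ of mean weight $\mu(u)$}
\State{Add to $\cF$ an elementary circuit contained in it}
\EndFor
\State{Sort $\cF$ by non-increasing mean weight}
\State{Scan $\cF$, keeping each circuit that is disjoint from all those kept so far}
\State{\Return the circuits kept}
\end{algorithmic}
\end{algorithm}

The greedy hitting set is built by repeatedly choosing a node that lies in the largest number of sets not yet hit. This takes time linear in $n$ and the total size of $\mathcal{X}$; see~\cite[Lemma 8]{KS}.

\begin{lemma}\label{lem:stay}
Let $u$ be a node of a peak $\cK$, and let $1\leq k\leq n/2$. There is a node $v$ such that $[A^{\otimes k}]_{uv}\neq\eps$ and every optimal $u$-$v$ path of length $k$ is contained in $\cK$.
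\end{lemma}

\begin{proof}
Let $\lambda$ be the level of $\cK$. Take an elementary circuit of $\cK$ through $u$, of length $\ell$, and traverse it $\lceil k/\ell\rceil$ times from $u$. The resulting circuit has length $\ell\leq n$ if $\ell\geq k$, and length less than $k+\ell<2k\leq n$ otherwise. Thus it is short, and its mean weight is $\lambda$ by Lemma~\ref{lem:peak}(3).

Let $v$ be the node reached after its first $k$ arcs. Replacing these arcs by any optimal $u$-$v$ path of length $k$ gives a short circuit through $u$ of mean weight at least $\lambda$. It is contained in $\cK$ by Lemma~\ref{lem:peak}(2).
\end{proof}

\begin{proposition}\label{prop:find}
Algorithm~\ref{alg:find} returns a complete family of pairwise disjoint elementary circuits. It uses $O(\log n)$ products of order $n$ with witnesses and $O(n^{2}\log^{2}n)$ further operations.
\end{proposition}

\begin{proof}
Fix a peak $\cK$ of level $\lambda$. We claim that, initially and after each round of the first loop, either $\cF$ has a member contained in $\cK$ or $H$ has a node of $\cK$. This holds for $H=N$. Suppose that $u\in H$ is a node of $\cK$ at the start of round $k$. By Lemma~\ref{lem:stay}, some path $\cP_{k}(u,v)$ is contained in $\cK$. Either it contributes a circuit to $\cF$, or the next set $H$ includes one of its nodes. This proves the claim.

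If the final set $H$ has a node $u$ of $\cK$, then $\mu(u)=\lambda$, and the circuit found for $u$ is contained in $\cK$ by Lemma~\ref{lem:peak}(2). So in every case $\cF$ has a member contained in $\cK$, and its mean weight is $\lambda$. The first member of the sorted list that meets $\cK$ therefore has mean weight at least $\lambda$, and is contained in $\cK$. No earlier member meets it, so it is kept. Hence the output is complete.

For the running time, we may assume that $n\geq2$. In round $k$, the list $\mathcal{X}$ has at most $n^{2}$ sets, each with $k+1$ nodes. Every greedy step hits a fraction at least $(k+1)/n$ of the remaining sets. Thus, after round $k$,
\begin{align}
|H|\leq1+\frac{2n\ln n}{k}. \label{eq:hub}
\end{align}
Round $k$ takes $O(n+|H|nk)$ time, where $H$ is the set at its start. This is $O(n^{2})$ for $k=1$, and $O(n^{2}\log n)$ for the other rounds by \eqref{eq:hub}. The first loop therefore takes $O(n^{2}\log^{2}n)$ time.

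The last round has $k>n/4$, so the final set satisfies $|H|=O(\log n)$. We need the rows indexed by $H$ in all powers $A^{\otimes j}$ with $j\leq n$. We obtain them by the doubling method of~\cite{KG}, which is applied to paths in~\cite[Section 4]{VXXZ}. Stack the rows for $0\leq j<k$ into a matrix with $k|H|$ rows. Its product with $A^{\otimes k}$ gives the rows for $k\leq j<2k$. Over all powers of two $k\leq n$, the number of square products needed is
\begin{align*}
\sum_{k}\Bigl\lceil\frac{k|H|}{n}\Bigr\rceil\leq2|H|+\log_{2}n+1=O(\log n).
\end{align*}
For $u\in H$, we now know $\mu(u)=\max_{1\leq j\leq n}[A^{\otimes j}]_{uu}/j$. A circuit attaining it is traced backward through the stored rows in $O(n)$ time per arc. This takes $O(n^{2}\log n)$ time in total.

Finally, $\cF$ has $O(n^{2}\log n)$ members of total length $O(n^{2}\log^{2}n)$. Sorting and scanning it take $O(n^{2}\log^{2}n)$ time.
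\end{proof}

\subsection{Computing the CSR decomposition}\label{sec:terms}

Let $\cC=(z_{0},z_{1},\dots,z_{\ell-1},z_{0})$ be an elementary circuit of mean weight $\lambda$. Indices are taken modulo $\ell$. Let $\pi_{k}$ be the value of $w_{\lambda}$ on the path along $\cC$ from $z_{0}$ to $z_{k}$. Since $w_{\lambda}(\cC)=0$, every path along $\cC$ from $z_{k}$ to $z_{k'}$ has $w_{\lambda}=\pi_{k'}-\pi_{k}$.

We call a CSR term $W$ on $\cC$ \emph{admissible} if the following conditions hold for all $t\geq n^{2}$.
\begin{enumerate}
\item[(A1)] $W(t)\leq A^{\otimes t}$.
\item[(A2)] If $\cC$ is contained in a peak $\cK$, then $[W(t)]_{ij}\geq w(\cP)$ for all $i,j$ and every $i$-$j$ path $\cP$ of length $t$ in $\cG(V(\lambda))$ that meets $\cK$.
\end{enumerate}
The peak in (A2) has level $\lambda$ by Lemma~\ref{lem:peak}(3).

\begin{lemma}\label{lem:admissible}
Admissible terms on a complete family of pairwise disjoint elementary circuits form a CSR expansion with threshold $n^{2}$.
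\end{lemma}

\begin{proof}
Their sum is at most $A^{\otimes t}$ by (A1). For each finite entry of $A^{\otimes t}$, Proposition~\ref{prop:climb} provides a peak and an optimal path. The peak contains a member of the family, whose term attains that entry by (A2).
\end{proof}

We will verify (A2) through the following observation. Given $\cP$ and $\cK$ as in (A2), take a circuit in $\cK$ through $z_{0}$ and a node of $\cP$, and insert $\ell$ copies of it into $\cP$. By Lemma~\ref{lem:peak}(3), we obtain an $i$-$j$ path $\cP'$ in $\cG(V(\lambda))$ such that
\begin{align}
\cP'\text{ visits }z_{0},\qquad\ell(\cP')\equiv t\pmod{\ell},\qquad w_{\lambda}(\cP')=w_{\lambda}(\cP). \label{eq:detour}
\end{align}

The next proposition needs neither a submatrix nor any optimality of $\cC$.

\begin{proposition}\label{prop:power}
Suppose that $\ell\leq n/2$. Put $h=\lfloor n^{2}/2\rfloor$ and $F=(-h\lambda)\otimes A^{\otimes h}$. Then
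\begin{align*}
[C]_{ik}=[F]_{i,z_{k+h}}-\pi_{k+h},\qquad[R]_{kj}=\pi_{k-h}+[F]_{z_{k-h},j}
\end{align*}
define an admissible term on $\cC$.
\end{proposition}

\begin{proof}
Let $t\geq n^{2}\geq2h$. We have
\begin{align*}
[C]_{ik}+[R]_{k+t,j}=[F]_{i,z_{k+h}}+(\pi_{k+t-h}-\pi_{k+h})+[F]_{z_{k+t-h},j}.
\end{align*}
By \eqref{eq:entry}, $[W(t)]_{ij}$ is thus the maximum weight of the $i$-$j$ paths of length $t$ that run along $\cC$ from step $h$ to step $t-h$. This gives (A1).

For (A2), split the path $\cP'$ of \eqref{eq:detour} into two parts at a visit to $z_{0}$. A part of length at least $\ell n$ visits some node at two steps that are congruent modulo $\ell$. Deleting the circuit between these visits preserves the length modulo $\ell$, and it does not decrease $w_{\lambda}$ by Lemma~\ref{lem:peak}(1). Repeating this, we reduce the lengths of the parts to numbers $a,b<\ell n\leq h$ with $a+b\equiv t\pmod{\ell}$.

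Now insert $(t-a-b)/\ell$ copies of $\cC$ between the parts. The resulting path has length $t$ and weight at least $w(\cP)$. It runs along $\cC$ from step $a\leq h$ to step $t-b\geq t-h$. Hence $[W(t)]_{ij}\geq w(\cP)$.
\end{proof}

For a longer circuit, we use the Kleene star construction of~\cite{SS}.

\begin{proposition}\label{prop:star}
Let $V\subset N$ contain $V(\lambda)$ and the nodes of $\cC$. Suppose that no circuit in $\cG(V)$ has mean weight greater than $\lambda$, and put $F=\bigl(((-\lambda)\otimes A(V))^{\otimes\ell}\bigr)^{*}$. Then
\begin{align*}
[C]_{ik}=[F]_{i,z_{k}}-\pi_{k},\qquad[R]_{kj}=\pi_{k}+[F]_{z_{k},j}
\end{align*}
define an admissible term on $\cC$.
\end{proposition}

\begin{proof}
The entries of $F$ are the maxima of $w_{\lambda}$ over the paths in $\cG(V)$ whose lengths are multiples of $\ell$. Let $t\geq n^{2}$. A finite value of $[C]_{ik}+[R]_{k+t,j}$ is therefore the value of $w_{\lambda}$ on an $i$-$j$ path in $\cG(V)$ through $z_{k}$, with length congruent to $t$ modulo $\ell$. If this length exceeds $t$, it is at least
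\begin{align*}
n^{2}+\ell=(\ell+1)n+(n-\ell)(n-1)\geq(\ell+1)n.
\end{align*}
Lemma~\ref{lem:delete} then shortens the path by a multiple of $\ell$, keeping $z_{k}$ and not decreasing $w_{\lambda}$. Once the length is at most $t$, we make it equal to $t$ by inserting copies of $\cC$. This proves (A1).

For (A2), insert two copies of $\cC$ into the path $\cP'$ of \eqref{eq:detour}. During the first copy there is a step congruent to $0$ modulo $\ell$, at some node $z_{k}$. During the second there is a step congruent to $t$, at the node $z_{k+t}$. The parts before the former step and after the latter lie in $\cG(V)$ and have lengths divisible by $\ell$. Hence
\begin{align*}
w_{\lambda}(\cP)\leq[F]_{i,z_{k}}+(\pi_{k+t}-\pi_{k})+[F]_{z_{k+t},j}=[C]_{ik}+[R]_{k+t,j},
\end{align*}
and (A2) follows from \eqref{eq:entry}.
\end{proof}

\begin{corollary}\label{cor:dense}
A CSR expansion with threshold $n^{2}$ can be computed with $O(\log n)$ products of order $n$ with witnesses and $O(n^{2}\log^{2}n)$ further operations.
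\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:find}, and compute $A^{\otimes h}$ with $O(\log n)$ products. For each circuit of length $\ell\leq n/2$, the term in Proposition~\ref{prop:power} is obtained from $\ell$ rows and $\ell$ columns of this matrix in $O(\ell n)$ time. The lengths sum to at most $n$, so the total is $O(n^{2})$.

By disjointness, at most one circuit $\cC$ is longer than $n/2$. Let $\lambda$ be its mean weight. We compute
\begin{align*}
V(\lambda)=\bigl\{v\in N\bigm|[(I_{n}\oplus(-\lambda)\otimes A)^{\otimes n}]_{vv}=0\bigr\}
\end{align*}
with $O(\log n)$ products. If $\cC$ has a node outside $V(\lambda)$, then it is contained in no peak, and we discard it without losing completeness. Otherwise we apply Proposition~\ref{prop:star} with $V=V(\lambda)$, using $O(\log n)$ more products. Lemma~\ref{lem:admissible} completes the proof.
\end{proof}

\subsection{Sparse matrices}\label{sec:sparse}

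For sparse matrices, we use the quasi-critical circuits of~\cite{Nishida}. The computation below is essentially Nishida's. What we add is that these circuits form a complete family, which gives a smaller threshold.

\begin{proposition}\label{prop:sparse}
The level of every peak is a root of $\chi_{A}$. A CSR expansion with threshold $n^{2}$ can be computed in $O(n(m+n\log n))$ time.
\end{proposition}

\begin{proof}
Every circuit in a $\lambda$-maximal multi-circuit has mean weight at least $\lambda$, since it could otherwise be removed with profit. Similarly, every circuit disjoint from the multi-circuit has mean weight at most $\lambda$.

Take $\rho_{k}$ and $\fC_{k}$ from Proposition~\ref{prop:GK}. For $k=1,\dots,p$, let $V_{k}$ be the set of nodes lying on none of $\fC_{0},\dots,\fC_{k-1}$, and select the circuits of $\fC_{k}$ that lie in $\cG(V_{k})$. The selected circuits are pairwise disjoint. Both $\fC_{k-1}$ and $\fC_{k}$ are $\rho_{k}$-maximal. Hence no circuit in $\cG(V_{k})$ has mean weight greater than $\rho_{k}$, and those selected from $\fC_{k}$ have mean weight $\rho_{k}$. A node $v\notin V_{k}$ has $\mu(v)\geq\rho_{k-1}>\rho_{k}$, so $V(\rho_{k})\subset V_{k}$. Thus Proposition~\ref{prop:star} applies to these circuits with $V=V_{k}$.

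To prove completeness, let $\cK$ be a peak of level $\lambda$. Choose $k\leq p+1$ with $\rho_{k}\leq\lambda<\rho_{k-1}$. All circuits of $\fC_{k-1}$ have mean weight greater than $\lambda$, so they are disjoint from $\cK$. Adding an elementary circuit of $\cK$ to $\fC_{k-1}$ gives a second $\lambda$-maximal multi-circuit, of a different length. Therefore $\chi_{A}$ is not differentiable at $\lambda$, which means that $k\leq p$ and $\lambda=\rho_{k}$. The multi-circuit $\fC_{k}$ is also $\lambda'$-maximal for some $\lambda'<\lambda$, so one of its circuits meets $\cK$. By Lemma~\ref{lem:peak}(2), this circuit is contained in $\cK$, and hence in $\cG(V_{k})$. It is therefore selected.

It remains to compute the terms, for which we follow~\cite[Sections 4.2 and 4.3]{Nishida}. For $k=p,\dots,1$, we find numbers $d_{v}$ such that the reduced weights $[A]_{uv}-\rho_{k}+d_{u}-d_{v}$ are non-positive in $\cG(V_{k})$. Passing from $\rho_{k+1}$ to $\rho_{k}$ preserves these inequalities on $V_{k+1}$, and we add the new nodes one at a time. For a new node $x$, choose $d_{x}$ so large that only arcs leaving $x$ can have positive reduced weight. One run of the Dijkstra Algorithm then gives the maximum reduced weight $\delta_{v}$ of an $x$-$v$ path, with $\delta_{x}=0$. Adding $\max(\delta_{v},0)$ to each $d_{v}$ restores all the inequalities. There are at most $n$ such runs.

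For a selected circuit of length $\ell$, the entry $[R]_{aj}$ in Proposition~\ref{prop:star} is the maximum of $w_{\lambda}$ over the $z_{0}$-$j$ paths in $\cG(V)$ of length congruent to $a$ modulo $\ell$. Likewise, $[C]_{ia}$ is the maximum over the $i$-$z_{0}$ paths of length congruent to $-a$. Both statements follow by attaching parts of the circuit. Using the reduced weights, we obtain all these entries by two runs of the Dijkstra Algorithm in the graph on $V\times\mathbb{Z}/\ell\mathbb{Z}$ that has an arc from $(u,a)$ to $(v,a+1)$ for each arc $(u,v)$ of $\cG(V)$. This takes $O(\ell(m+n\log n))$ time, and the lengths $\ell$ sum to at most $n$. We conclude by Lemma~\ref{lem:admissible}.
\end{proof}

\subsection{Threshold and complexity}\label{sec:main}

Theorem~\ref{thm:MNS} allows us to lower the threshold by running either algorithm twice.

\begin{proposition}\label{prop:lower}
A CSR expansion of $A$ with threshold $(n-1)^{2}+1$ can be obtained from one expansion of $A$ with threshold $n^{2}$ and at most one expansion of a principal submatrix of order $n'<n$ with threshold $(n')^{2}$, using $O(n^{2})$ further operations.
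\end{proposition}

\begin{proof}
If $\cG(A)$ has no circuit, the first expansion is empty. It is then valid for all $t\geq n$, and $n\leq(n-1)^{2}+1$.

Otherwise, put $\lambda=\lambda(A)$. All growth rates are at most $\lambda$. Let $Q(t)$ be the sum of the terms with rate $\lambda$ in the first expansion, and let $U$ be the set of nodes on their circuits. Let $\sigma$ be a common multiple of $1,\dots,n$ and of the period of $\Phi$ in Theorem~\ref{thm:MNS}. Since the other terms have smaller rates, \eqref{eq:entry} gives the entrywise limit
\begin{align}
Q(t)=\lim_{q\to\infty}(-q\sigma\lambda)\otimes A^{\otimes(t+q\sigma)},\qquad t\geq0. \label{eq:limit}
\end{align}
The matrix $B$ in Theorem~\ref{thm:MNS} has $\lambda(B)<\lambda$, so the same limit equals $\lambda^{\otimes t}\otimes\Phi(t)$. That theorem therefore shows that $Q(t)\leq A^{\otimes t}$ for $t\geq(n-1)^{2}+1$.

Suppose that an $i$-$j$ path $\cP$ of length $t$ meets a critical circuit. Inserting copies of that circuit gives $[A^{\otimes(t+q\sigma)}]_{ij}\geq w(\cP)+q\sigma\lambda$, and so $[Q(t)]_{ij}\geq w(\cP)$ by \eqref{eq:limit}. In particular, $U\neq\emptyset$, and $\lambda$ can be read off as the largest rate in the first expansion. All nodes of $U$ are critical. Separating the paths that visit $U$ from those that do not, we obtain
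\begin{align*}
A^{\otimes t}=Q(t)\oplus A(N\setminus U)^{\otimes t},\qquad t\geq(n-1)^{2}+1.
\end{align*}
If $U=N$, the last summand is absent. Otherwise we replace it by an expansion with threshold $|N\setminus U|^{2}\leq(n-1)^{2}$. The circuits of this expansion avoid $U$, so all circuits remain disjoint.
\end{proof}

\begin{theorem}[CSR expansion]\label{thm:main}
Let $A\in\Rmax^{n\times n}$ have $m$ finite entries, where $n\geq2$. In the model of Section~\ref{sec:mult}, a CSR expansion
\begin{align*}
A^{\otimes t}=\bigoplus_{s=1}^{r}\lambda_{s}^{\otimes t}\otimes C_{s}\otimes S_{s}^{\otimes t}\otimes R_{s},\qquad t\geq(n-1)^{2}+1,
\end{align*}
in the sense of Definition~\ref{def:csr} can be computed deterministically in time
\begin{align*}
O\bigl(\min\{\,M(n)\log n+n^{2}\log^{2}n,\ \ n(m+n\log n)\,\}\bigr).
\end{align*}
In particular, it can be computed in $O(n^{2.993})$ time.
\end{theorem}

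\begin{proof}
Apply Proposition~\ref{prop:lower} with Corollary~\ref{cor:dense} for the first bound, and with Proposition~\ref{prop:sparse} for the second. Running the two algorithms in alternation gives the minimum. The last assertion follows from Theorem~\ref{thm:BZ}.
\end{proof}

\begin{corollary}
For any integer $t\geq0$, the power $A^{\otimes t}$ can be computed with $O(n^{2.993})$ operations, independently of $t$, if multiplying by $t$ and taking a residue of $t$ count as single operations.
\end{corollary}

\begin{proof}
For $t\leq(n-1)^{2}$, use repeated squaring. Otherwise compute the expansion, place the matrices $C_{s}$ side by side, and stack the matrices $\lambda_{s}^{\otimes t}\otimes S_{s}^{\otimes t}\otimes R_{s}$. By \eqref{eq:entry}, this takes $O(n^{2})$ operations. The inner dimension is at most $n$, so one product gives $A^{\otimes t}$.
\end{proof}

Finally, matrix multiplication cannot be avoided, whatever the threshold.

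\begin{proposition}
For $X,Y\in\mathbb{R}^{n\times n}$, one can construct a matrix $A$ of order $3n$ in $O(n^{2})$ time such that $X\otimes Y$ can be read from any CSR expansion of $A$ in $O(n^{2})$ time.
\end{proposition}

\begin{proof}
Let $D$ have the diagonal entries $1,2,\dots,n$ and all other entries $\eps$, and put
\begin{align*}
A=\begin{pmatrix}D&X&\cE\\ \cE&\cE&Y\\ \cE&\cE&\cE\end{pmatrix}.
\end{align*}
For $i,j\leq n$ and $t\geq2$, we have $[A^{\otimes t}]_{i,2n+j}=(t-2)i+[X\otimes Y]_{ij}$. The only elementary circuits are the loops at $s=1,\dots,n$. A term on the loop at $s$ contributes $ts+[C_{s}]_{i}+[R_{s}]_{2n+j}$ to this entry. These functions of $t$ have distinct slopes. Equality for all large $t$ therefore forces the term with $s=i$ to be present and to satisfy
\begin{align*}
[X\otimes Y]_{ij}=2i+[C_{i}]_{i}+[R_{i}]_{2n+j}.
\end{align*}
Each entry of the product is thus obtained in constant time.
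\end{proof}

\subsection{Example}

We illustrate the algorithm with
\begin{align*}
A=\begin{pmatrix}2&1&\eps&\eps\\0&1&-20&\eps\\ \eps&\eps&\eps&0\\ \eps&-20&0&\eps\end{pmatrix},\qquad
A^{\otimes8}=\begin{pmatrix}16&15&-7&-9\\14&13&-9&-11\\-10&-11&0&-35\\-8&-9&-31&0\end{pmatrix}.
\end{align*}
Here $\mu(1)=2$, $\mu(2)=5/4$ and $\mu(3)=\mu(4)=0$. The peaks are the circuits $(1,1)$ and $(3,4,3)$, of levels $2$ and $0$. The loop $(2,2)$ is not a peak because the short circuit $(2,1,1,1,2)$ has a larger mean weight.

In round $k=1$, Algorithm~\ref{alg:find} records both loops and chooses, for instance, $H=\{2,3\}$. In round $k=2$, it finds $\cP_{2}(3,3)=(3,4,3)$. The output is $(1,1)$, $(2,2)$ and $(3,4,3)$. Proposition~\ref{prop:power} with $h=8$ gives
\begin{align*}
C_{1}&=(0,-2,-26,-24)^{\top},&R_{1}&=(0,-1,-23,-25),\\
C_{2}&=(7,5,-19,-17)^{\top},&R_{2}&=(6,5,-17,-19),
\end{align*}
while $C_{3}$ and $R_{3}$ are the last two columns and the last two rows of $A^{\otimes8}$. The three terms sum to $A^{\otimes t}$ for $t\geq16$. The second term is superfluous, since $W_{2}(t)=(13-t)\otimes W_{1}(t)$. It is harmless for $t\geq16$, but too large for $t\leq12$.

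Following Proposition~\ref{prop:lower}, we keep only the first term and repeat the computation for $A(\{2,3,4\})$. The loop $(2,2)$ is now treated with $h=4$. The circuit $(3,4,3)$ is longer than $3/2$, so it is treated by Proposition~\ref{prop:star} with $V=\{3,4\}$. We obtain
\begin{gather*}
C'_{2}=(\eps,0,-22,-21)^{\top},\qquad R'_{2}=(\eps,0,-21,-22),\\
(C'_{3})^{\top}=R'_{3}=\begin{pmatrix}\eps&\eps&0&\eps\\ \eps&\eps&\eps&0\end{pmatrix}.
\end{gather*}
Consequently, for all $t\geq10$,
\begin{align*}
A^{\otimes t}=2^{\otimes t}\otimes C_{1}\otimes R_{1}\ \oplus\ 1^{\otimes t}\otimes C'_{2}\otimes R'_{2}\ \oplus\ C'_{3}\otimes\begin{pmatrix}\eps&0\\0&\eps\end{pmatrix}^{\otimes t}\otimes R'_{3}.
\end{align*}

\section{Concluding remarks}

We have reduced the computation of a CSR expansion with the Wielandt threshold to logarithmically many max-plus products, and one product to one expansion. Any improvement in the exponent of $M(n)$ therefore carries over to the expansion. Two questions remain open. For sparse matrices, we have not improved the time bound $O(n(m+n\log n))$, and it would be interesting to remove its logarithmic factor. Also, Algorithm~\ref{alg:find} finds the roots of the characteristic polynomial that are levels of peaks, but it need not find the others. We do not know whether polylogarithmically many products suffice to compute all the roots, or the canonical Nachtigall expansion of~\cite{SS}.

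\begin{thebibliography}{99}
\bibitem{AVW} J.~Alman and V.~Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
\bibitem{BCOQ} F.~Baccelli, G.~Cohen, G.~J.~Olsder and J.-P.~Quadrat. \emph{Synchronization and Linearity}. Wiley, 1992.
\bibitem{BZ} I.~Barouch Essayag and A.~L.~Zabokritskiy (Yohananov). Faster deterministic all-pairs shortest paths with real edge weights. arXiv:2611.17215, 2026.
\bibitem{Butkovic} P.~Butkovi\v{c}. \emph{Max-linear Systems: Theory and Algorithms}. Springer, 2010.
\bibitem{CIMY} T.~M.~Chan, R.~Itakura, Z.~Ma and Y.~Yu. 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012, 2026.
\bibitem{Cohen} G.~Cohen, D.~Dubois, J.-P.~Quadrat and M.~Viot. A linear-system-theoretic view of discrete-event processes and its use for performance evaluation in manufacturing. \emph{IEEE Trans. Automat. Control}, 30:210--220, 1985.
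\bibitem{GK} E.~Gassner and B.~Klinz. A fast parametric assignment algorithm with applications in max-algebra. \emph{Networks}, 55:61--77, 2010.
\bibitem{HA} M.~Hartmann and C.~Arguelles. Transience bounds for long walks. \emph{Math. Oper. Res.}, 24:414--439, 1999.
\bibitem{KS} A.~Karczmarz and P.~Sankowski. A deterministic parallel APSP algorithm and its applications. In \emph{Proc. SODA}, 2021. arXiv:2101.02311.
\bibitem{KG} W.~Keller-Gehrig. Fast algorithms for the characteristic polynomial. \emph{Theoret. Comput. Sci.}, 36:309--317, 1985.
\bibitem{MNS} G.~Merlet, T.~Nowak and S.~Sergeev. Weak CSR expansions and transience bounds in max-plus algebra. \emph{Linear Algebra Appl.}, 461:163--199, 2014. arXiv:1310.2475.
\bibitem{Molnarova} M.~Moln\'arov\'a. Computational complexity of Nachtigall's representation. \emph{Optimization}, 52:93--104, 2003.
\bibitem{Nachtigall} K.~Nachtigall. Powers of matrices over an extremal algebra with applications to periodic graphs. \emph{Math. Methods Oper. Res.}, 46:87--102, 1997.
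\bibitem{Nishida} Y.~Nishida. Algorithm for the CSR expansion of max-plus matrices using the characteristic polynomial. arXiv:2311.03844, 2023.
\bibitem{SS} S.~Sergeev and H.~Schneider. CSR expansions of matrix powers in max algebra. \emph{Trans. Amer. Math. Soc.}, 364:5969--5994, 2012. arXiv:0912.2534.
\bibitem{VXXZ} V.~Vassilevska Williams, Z.~Xi, Y.~Xu and U.~Zwick. All-hops shortest paths. arXiv:2410.23617, 2024.
\bibitem{Wielandt} H.~Wielandt. Unzerlegbare, nicht negative Matrizen. \emph{Math. Z.}, 52:642--648, 1950.
\end{thebibliography}

\end{document}
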